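# The Lasserre Relaxations for Max-Cut Have Nearly Optimal Size and Block Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent described the Lasserre relaxation $Q_t(K_n)$ of the cut polytope by one linear matrix inequality of order $\Theta(n^{t+1})$. We show that, for each fixed $t\ge1$, this order can be improved by at most a polylogarithmic factor. This remains true if one allows arbitrary auxiliary variables, several matrix inequalities (blocks), and any convex set lying between the cut polytope and $Q_t(K_n)$. More precisely, for every fixed integer $p\ge1$, the $\ell_p$-norm of the vector of block orders is $\Omega((n/\log n)^{t+1})$. Hence a formulation with polynomially many blocks has a block of order at least $n^{t+1-o(1)}$. For $p=1$, the theorem of Lee, Raghavendra and Steurer gives the exponent $t/2$. We also show that the Lasserre rank of a fixed valid inequality, when positive, determines up to a polylogarithmic factor the smallest total order of a semidefinite relaxation implying all its copies in $K_n$.

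**MSC 2020.** 90C22, 90C27, 52B12, 68Q17.

**Key words.** Cut polytope, moment matrix, extended formulation, positive semidefinite rank, block size.

## 1 Introduction

### 1.1 Preamble

Lift and project methods trade the size of a relaxation against its quality. Laurent [13] compared several of them for the max-cut problem and singled out the Lasserre relaxation $Q_t(K_n)$ of the node model. It is contained in the $(t-1)$-st Lovász-Schrijver iterate of the metric polytope, and it needs only one semidefinite constraint. A parity argument [13, Lemma 6] reduces the order of that constraint to

$$\binom n{t+1}+\binom n{t-1}+\binom n{t-3}+\cdots. \tag{1}$$

We ask how much further this reduction can go. The set $Q_t(K_n)$ has dimension $\binom n2$, so for $t\ge2$ the order (1) far exceeds the dimension of the set being described. One might hope to use a smaller matrix with other auxiliary variables. Failing that, one might hope to replace the matrix by polynomially many smaller ones.

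Lower bounds for symmetric formulations were obtained in [7, 16]. Without symmetry, the closest earlier result is due to Lee, Raghavendra and Steurer [15]. Suppose that a nonnegative function on a fixed hypercube is a sum of squares of polynomials of degree at most $t+1$, but not of degree at most $t$. They show that the positive semidefinite rank of its pattern matrix lies between $\Omega((n/\log n)^{t/2})$ and $O(n^{t+1})$. Together with [14], this gives the lower bound $\Omega((n/\log n)^{t/2})$ for $Q_t(K_n)$. Exponential lower bounds for semidefinite relaxations have recently appeared in [11, 19], and [19] also treats products of semidefinite cones. To our knowledge, the exponent for a fixed $t\ge2$ has not been determined.

Formulations with small blocks have been studied by Fawzi and Parrilo [6] for the cut polytope, and by Song and Parrilo [18] for approximations of the semidefinite cone. Averkov [1] showed that the usual Gram matrix has the smallest possible block size for the full cone of sums of squares. His bound is at most the dimension of that cone, and it does not pass to the projection on the edge space.

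### 1.2 Semidefinite formulations for max-cut

Let $E_n$ be the edge set of $K_n$. The cut polytope $\mathrm{CUT}(K_n)$ is the convex hull of the vectors $(x_ux_v)_{uv\in E_n}$ for $x\in\{\pm1\}^n$.

A *moment functional of level $t$* is a linear functional $\widetilde{\mathbb E}$ on the polynomial functions of degree $\le2t+2$ on $\{\pm1\}^n$, with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}\varphi^2\ge0$ whenever $\deg\varphi\le t+1$. The relaxation $Q_t(K_n)$ consists of the corresponding vectors $(\widetilde{\mathbb E}x_ux_v)_{uv\in E_n}$.

A *semidefinite formulation* of a set $R\subseteq\mathbb R^{E_n}$ with *block orders* $s_1,\dots,s_r$ is a description

$$R=\{y\mid \text{there is } z \text{ with } (y,z)\in\mathcal A \text{ and } M_\beta(y,z)\succeq0 \ \ (\beta=1,\dots,r)\}.$$

Here $\mathcal A$ is an affine space and $M_\beta$ is an affine map into the symmetric matrices of order $s_\beta$. A linear inequality is a block of order 1. For edge weights $w$, the bound that $R$ gives on the maximum cut is

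$$\mathrm{mc}(R,w):=\sup_{y\in R}\ \frac12\sum_{uv\in E_n}w_{uv}(1-y_{uv}).$$

**Theorem 1.** *For all integers $t,p\ge1$ there are $c,\delta>0$ such that the following holds for all sufficiently large $n$. Let $R\supseteq\mathrm{CUT}(K_n)$ satisfy*

$$\mathrm{mc}(R,w)\le(1+\delta)\,\mathrm{mc}(Q_t(K_n),w)\quad\text{for all } w\ge0. \tag{2}$$

*Then the block orders of any semidefinite formulation of $R$ satisfy*

$$\Big(\sum_{\beta=1}^r s_\beta^{\,p}\Big)^{1/p}\ \ge\ c\,\Big(\frac n{\log n}\Big)^{t+1}.$$

Condition (2) holds whenever $R\subseteq Q_t(K_n)$. The cases $p=1,2,3$ bound the total order, the number of matrix entries, and the cost of a standard dense Cholesky factorization of all the blocks. In each case Laurent's single matrix is optimal up to a power of $\log n$. Taking $p>C/\varepsilon$ gives the following.

**Corollary 2.** *Fix $t\ge1$ and $C,\varepsilon>0$, and let $n$ be sufficiently large. If $\mathrm{CUT}(K_n)\subseteq R\subseteq Q_t(K_n)$, then every formulation of $R$ with at most $n^C$ blocks has a block of order at least $n^{t+1-\varepsilon}$.*

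### 1.3 Contents of the paper

In Section 2 we prove a lower bound for block factorizations of pattern matrices. From [15] we take the ideas of testing a factorization against a pseudo-density, and of exploiting the fact that a polynomial of logarithmic degree has very low degree on a few random coordinates. We replace the rescaling and entropy arguments of [15] by a trace estimate, and we treat the exceptional rows recursively. The recursion is a matrix analogue of the decompositions used for linear programs in [3, 8, 12].

The bound for large $p$ requires inequalities that are valid at level $t$ and cannot be derived at level $t-1$, even with conditioning on many variables. We construct them in Section 3. In Section 4 we prove Theorem 1 and apply the bounds to inequalities and relaxations considered in [13].

**Notation.** We write $[m]=\{1,\dots,m\}$, $z^T=\prod_{j\in T}z_j$ and $\varphi=\sum_T\hat\varphi(T)z^T$. The symbol $\mathbb E$ denotes the uniform average unless stated otherwise. For matrices, $\|\cdot\|$ is the Frobenius norm. Throughout, $d:=t+1$.

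Let $\mathcal C(t,k)$ be the convex cone of functions on $\{\pm1\}^m$ generated by the squares $\varphi^2$, where $\varphi$ has degree at most $t$ in the variables outside some set $U\subseteq[m]$ with $|U|\le k$. The set $U$ may depend on $\varphi$. Thus $\mathcal C(t,0)$ is the usual cone of sums of squares. The cone $\mathcal C(t,k)$ is closed, because its generators of mean 1 form a compact set.

We use the following standard factorization result (see [9]).

**Lemma 3.** *Let $R\neq\emptyset$ have a formulation with block orders $s_1,\dots,s_r$. Let $(a_i)$ be affine functions that are nonnegative on $R$, and let $(y_x)$ be points of $R$. Then*

$$a_i(y_x)=\sum_{\beta=0}^r\langle A_i^\beta,B_x^\beta\rangle$$

*for some positive semidefinite matrices $A_i^\beta,B_x^\beta$ of order $s_\beta$, where $s_0:=1$.*

**Proof.** Replace $\mathcal A$ by the affine hull of the feasible pairs $(y,z)$, and restrict each $M_\beta$ to its range at a relative interior point. The system is now strictly feasible. By duality, $a_i=A_i^0+\sum_{\beta\ge1}\langle A_i^\beta,M_\beta\rangle$ on $\mathcal A$, with all $A_i^\beta\succeq0$. Set $B_x^0:=1$ and let $B_x^\beta$ be the value of $M_\beta$ at a feasible pair above $y_x$. □

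## 2 A Lower Bound for Block Factorizations

Fix $m$ and let $N$ be large. For $x\in\{\pm1\}^{[m]\times[N]}$ and $i\in[N]^m$, set

$$x(i):=(x_{1,i_1},\dots,x_{m,i_m})\in\{\pm1\}^m.$$

**Theorem 4.** *Let $t\ge0$, $p\ge1$ and $k:=(p-1)d$. Let $f$ be a nonnegative function on $\{\pm1\}^m$ with $f\notin\mathcal C(t,k)$. There is $c>0$ such that the following holds for all sufficiently large $N$. If*

$$f(x(i))=\sum_\beta\langle A_i^\beta,B_x^\beta\rangle\quad\text{for all } i \text{ and } x, \tag{3}$$

*where $A_i^\beta,B_x^\beta\succeq0$ have order $s_\beta$, then $\sum_\beta s_\beta^{\,p}\ge c\,(N/\log N)^{dp}$.*

### 2.1 Two preliminary results

Let $f$ and $k$ be as in Theorem 4. We first choose a separating functional whose negativity on a square is quadratic in the high degree part.

**Lemma 5.** *There are $D:\{\pm1\}^m\to[-1,1]$ and $\Gamma>0$ such that $\mathbb E[Df]<0$ and*

$$\mathbb E[D\varphi^2]\ \ge\ -\Gamma\sum_{T:\,|T\setminus U|\ge d}\hat\varphi(T)^2 \tag{4}$$

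*for every function $\varphi$ and every $U\subseteq[m]$ with $|U|\le k$.*

**Proof.** Separate $f$ strictly from the closed cone $\mathcal C(t,k)$, add a small positive constant to the separating function, and rescale. This gives $D$ and $\eta>0$ with $|D|\le1$, $\mathbb E[Df]<0$, and $\mathbb E[Dg]\ge\eta\,\mathbb Eg$ for all $g\in\mathcal C(t,k)$.

Write $\varphi=\varphi_0+\varphi_1$, where $\varphi_1$ collects the terms with $|T\setminus U|\ge d$. Put $a^2=\mathbb E\varphi_0^2$ and $b^2=\mathbb E\varphi_1^2$ with $a,b\ge0$. Then

$$\mathbb E[D\varphi^2]\ge\eta a^2-2ab-b^2\ge-(1+1/\eta)\,b^2.\qquad\square$$

A *box* is a subset of $[N]^m$ obtained by prescribing the coordinates $i_j$ for $j$ in some set $U\subseteq[m]$. Its *subboxes* are obtained by prescribing exactly $d$ further coordinates.

**Lemma 6.** *Let $q\ge1$ be an integer, $0<\gamma\le1$, and $\theta:=\gamma/(\Gamma(mq)^d)$. Let $P$ be a subset of a box with at most $k$ prescribed coordinates. Let $A_i\succeq0$ $(i\in P)$ be matrices of order $s$ such that*

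$$\sum_{i\in P}A_i\preceq I,\qquad \sum_{i\in P\cap X}\operatorname{tr}A_i\le\theta\quad\text{for every subbox } X.$$

*Set $\Phi(x):=\sum_{i\in P}D(x(i))A_i$. Then, for uniformly random $x$,*

$$\Pr\big[\lambda_{\min}(\Phi(x))<-2\gamma\big]\ \le\ \frac{2s}\gamma\Big(\frac{1+\gamma}{1+2\gamma}\Big)^{2q}.$$

**Proof.** Let $U$ be the set of prescribed coordinates. The matrix

$$G(x):=(I-\Phi(x))^q=\sum_T\hat G(T)x^T$$

is a polynomial in $x$ of degree at most $mq$. Say that $i$ *hits* a set $T\subseteq[m]\times[N]$ if $(j,i_j)\in T$ for at least $d$ indices $j\notin U$.

Fix $i\in P$. Apply (4) to each entry of $A_i^{1/2}G(x)$, viewed as a function of $x(i)$. Then sum over the entries and average over the other coordinates of $x$. By Parseval's identity,

$$\mathbb E\big[D(x(i))\operatorname{tr}(GA_iG)\big]\ \ge\ -\Gamma\sum_{T:\ i\text{ hits }T}\|A_i^{1/2}\hat G(T)\|^2\ \ge\ -\Gamma\operatorname{tr}A_i\sum_{T:\ i\text{ hits }T}\|\hat G(T)\|^2 .$$

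If $|T|\le mq$, the elements of $P$ that hit $T$ are covered by at most $(mq)^d$ subboxes. Summing over $i\in P$ therefore gives

$$\mathbb E\operatorname{tr}(G\Phi G)\ \ge\ -\Gamma(mq)^d\theta\sum_T\|\hat G(T)\|^2=-\gamma\,\mathbb E\operatorname{tr}G^2 .$$

In terms of the eigenvalues $\lambda$ of $\Phi(x)$, this says that

$$\mathbb E\sum_\lambda(\lambda+\gamma)(1-\lambda)^{2q}\ \ge\ 0. \tag{5}$$

All eigenvalues lie in $[-1,1]$, since $|D|\le1$ and $\sum_iA_i\preceq I$. Hence every term in (5) is at most $2(1+\gamma)^{2q}$. A term with $\lambda<-2\gamma$ is at most $-\gamma(1+2\gamma)^{2q}$. The bound follows. □

### 2.2 Proof of Theorem 4

We may assume that $f\le1$ and that $\sum_\beta s_\beta^{\,p}\le N^{dp}$. Set

$$\varepsilon:=-\mathbb E[Df],\qquad \gamma:=\frac{\varepsilon}{8p},\qquad q:=\lceil C_0\log N\rceil,\qquad \theta:=\frac{\gamma}{\Gamma(mq)^d},$$

where the constant $C_0$ will be chosen below.

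For each block $\beta$ we construct a tree of nonempty subsets of $[N]^m$, called *pieces*. A piece of depth $h$ comes with a box that contains it and has $hd$ prescribed coordinates. The root is $[N]^m$.

Given a piece $P$ of depth less than $p$, put

$$A_P^\beta:=\sum_{i\in P}A_i^\beta,\qquad \tilde A_i:=(A_P^\beta)^{-1/2}A_i^\beta(A_P^\beta)^{-1/2}\quad(i\in P),$$

where the inverse is taken on the range of $A_P^\beta$. Then $\sum_{i\in P}\tilde A_i\preceq I$. Call a subbox $X$ of the box of $P$ *heavy* if $\sum_{i\in P\cap X}\operatorname{tr}\tilde A_i>\theta$. Each $i$ lies in at most $m^d$ subboxes, so at most $m^ds_\beta/\theta$ subboxes are heavy.

Assign every element of $P$ that lies in a heavy subbox to one such subbox. The nonempty classes of this assignment are the children of $P$. Let $P^\circ$ be the set of unassigned elements. The construction stops at depth $p$.

Let $Z$ be the union, over all blocks, of the pieces of depth $p$. Then

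$$|Z|\ \le\ N^{m-dp}\sum_\beta\big(m^ds_\beta/\theta\big)^p. \tag{6}$$

For each $\beta$, the sets $P^\circ\setminus Z$, with $P$ of depth less than $p$, partition $[N]^m\setminus Z$.

The matrices $\tilde A_i$ $(i\in P^\circ\setminus Z)$ satisfy the hypotheses of Lemma 6. Each block has at most $pN^m$ pieces of depth less than $p$, and $\sum_\beta s_\beta\le N^{dp}$. So, if $C_0$ is large enough, the following holds for all blocks and all such pieces simultaneously, with probability tending to 1:

$$\sum_{i\in P^\circ\setminus Z}D(x(i))A_i^\beta\ \succeq\ -2\gamma A_P^\beta. \tag{7}$$

By the law of large numbers, applied to each of the $m$ rows of $x$, we also have with probability tending to 1 that

$$\sum_{i\in[N]^m}D(x(i))f(x(i))\ \le\ -\tfrac34\varepsilon N^m. \tag{8}$$

Fix an $x$ satisfying (7) and (8). Take the inner product of (7) with $B_x^\beta$, and sum over all blocks and pieces. In each tree, an index $i$ belongs to at most $p$ pieces of depth less than $p$. Hence (3) gives

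$$\sum_{i\notin Z}D(x(i))f(x(i))\ \ge\ -2\gamma p\sum_{i\in[N]^m}f(x(i))\ \ge\ -\tfrac14\varepsilon N^m .$$

Comparing this with (8) and using $|Df|\le1$, we obtain $|Z|\ge\varepsilon N^m/2$. Now (6) yields

$$\sum_\beta s_\beta^{\,p}\ \ge\ \frac\varepsilon2\Big(\frac{\theta N^d}{m^d}\Big)^p .$$

As $\theta=\Omega((\log N)^{-d})$, the theorem follows. □

## 3 Inequalities That Resist Conditioning

An inequality on $m$ nodes has at most $n^m$ copies in $K_n$, and these can be listed as blocks of order 1. So no single inequality can prove Theorem 1 for all $p$. The next result supplies one for each $p$.

**Theorem 7.** *For all $t\ge1$ and $k\ge0$, there are an integer $m$ and a polynomial $f$ of degree at most 2 on $\{\pm1\}^m$ such that $f\in\mathcal C(t+1,0)\setminus\mathcal C(t,k)$.*

We start from the eigenvalue bound for max-cut on an expander of large girth. We then replace each node variable by a product of $t+1$ variables, a parity substitution of the kind familiar in proof complexity.

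### 3.1 A functional on graphs of large girth

For a set $J$ of edges, let $\partial J$ be the set of nodes of odd degree in $J$. The following lemma uses the tree model behind the Sherali-Adams lower bounds of [4, 5]. What we need in addition is positivity on polynomials involving all the edges at once.

**Lemma 8.** *For all $h,t\ge1$ there are a graph $H=(V,E)$ with $E\ne\emptyset$ and a linear functional $\mu$ on the functions of $\chi\in\{\pm1\}^V$ such that:*

(i) *$\sum_{vw\in E}(\frac13+\chi_v\chi_w)$ is a sum of squares of linear forms on $\{\pm1\}^V$;*

(ii) *$\mu(1)=1$ and $\mu(\chi_v\chi_w)=-\frac12$ for all $vw\in E$;*

(iii) *if $K\subseteq V$ and $|K|\le h$, then $\mu(\varphi^2)\ge0$ for every $\varphi$ in the span of the monomials $\chi^{U\Delta\partial J}$ with $U\subseteq K$, $J\subseteq E$, $|J|\le t$.*

**Proof.** Let $L\ge2t$ be an integer that is large in terms of $h$ and $t$, and set

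$$M:=L(h+4t),\qquad M':=39^{2t}(h+2^{h+1}M).$$

By [17], there are 38-regular graphs of arbitrarily large girth whose least adjacency eigenvalue is at least $-2\sqrt{37}$. Let $H$ be one with girth greater than $M'$, and let $A_H$ be its adjacency matrix. The function in (i) equals $\frac12\chi^T(A_H+\frac{38}3I)\chi$. Since $2\sqrt{37}<38/3$, property (i) holds.

Two edge sets of size at most $M$ with the same boundary coincide, since otherwise their symmetric difference contains a cycle of length at most $2M$. Call an edge set *short* if each of its components has at most $L$ edges. A short set $J$ is a forest, and each of its components has at least two leaves. Hence $|J|\le L|\partial J|/2$. We may therefore define

$$\mu(\chi^S):=\begin{cases}(-\frac12)^{|J|}&\text{if } |S|\le h+4t \text{ and } S=\partial J \text{ with } J \text{ short},\\ 0&\text{otherwise.}\end{cases}$$

This gives (ii).

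To prove (iii), fix $K$. For $U\subseteq K$, let $P_U$ be the edge set of size at most $M$ with boundary $U$, if there is one. Let $K^+$ consist of $K$ and the nodes of all the sets $P_U$. Let $W$ be the set of nodes at distance at most $2t$ from $K^+$, and let $\Lambda$ be the set of edges with both ends in $W$. Then $|W|\le M'$, so $(W,\Lambda)$ is a forest. We claim that

$$\mu(\chi^{U\Delta\partial J})=\mu(\chi^{U\Delta\partial(J\cap\Lambda)})\cdot(-\tfrac12)^{|J\setminus\Lambda|}\qquad(U\subseteq K,\ |J|\le2t). \tag{9}$$

Indeed, if a short set $J^*$ has boundary $U\Delta\partial J$, then $J^*\Delta J$ has boundary $U$ and size at most $M/2+2t\le M$. Thus $P_U$ exists and $J^*=P_U\Delta J$. In particular, both sides of (9) vanish if $P_U$ does not exist.

Suppose that $P_U$ exists. In a component of $P_U\Delta J$ that meets $K^+$, every node is joined to $K^+$ by a path using only edges of $J$. Such a component therefore lies in $\Lambda$. All other components have at most $2t\le L$ edges. It follows that $P_U\Delta J$ is short if and only if $(P_U\Delta J)\cap\Lambda=P_U\Delta(J\cap\Lambda)$ is short. The sizes of these two sets differ by $|J\setminus\Lambda|$, which proves (9).

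Write $\varphi=\sum_{U,J}c_{U,J}\,\chi^{U\Delta\partial J}$ as in (iii). Let $\eta_e$ $(e\notin\Lambda)$ be independent random signs with mean $-\frac12$. By (9),

$$\mu(\varphi^2)=\mathbb E_\eta\,\mu(\varphi_\eta^2),\qquad\text{where}\quad \varphi_\eta:=\sum_{U,J}c_{U,J}\,\eta^{J\setminus\Lambda}\chi^{U\Delta\partial(J\cap\Lambda)}.$$

So we may assume that all the sets $J$ occurring in $\varphi$ are contained in $\Lambda$.

Let $\nu$ denote expectation on $\{\pm1\}^W$ with respect to the density

$$\prod_{vw\in\Lambda}(1-\tfrac12\chi_v\chi_w)=\sum_{J\subseteq\Lambda}(-\tfrac12)^{|J|}\chi^{\partial J}.$$

As $\Lambda$ is a forest, the sets $\partial J$ in this sum are distinct, and the density has mean 1.

Consider $S=U\Delta\partial J$ with $U\subseteq K$, $J\subseteq\Lambda$ and $|J|\le2t$. If $S$ is the boundary of a short set, then that set is $P_U\Delta J\subseteq\Lambda$, and so $\mu(\chi^S)=\nu(\chi^S)$. Otherwise $\mu(\chi^S)=0$ and $|\nu(\chi^S)|\le2^{-L}$. Therefore

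$$\mu(\varphi^2)\ \ge\ \nu(\varphi^2)-2^{-L}\Big(\sum_S|\hat\varphi(S)|\Big)^2. \tag{10}$$

Let $\nabla_T\varphi$ be the derivative of the multilinear polynomial $\varphi$ with respect to the variables in $T$. Taylor expansion at any $\chi\in\{\pm1\}^W$ shows that

$$\sum_S|\hat\varphi(S)|\ \le\sum_{T\subseteq W,\ |T|\le h+2t}2^{|T|}\,|\nabla_T\varphi(\chi)|.$$

Now $|\nabla_T\varphi(\chi)|$ is at most the average of $|\varphi|$ over the points that agree with $\chi$ outside $T$. Changing one coordinate changes the density by a factor of at most $3^{38}$. Hence $\nu(|\nabla_T\varphi|)\le3^{38|T|}\nu(\varphi^2)^{1/2}$.

Since $|W|=O(L)$, we get

$$\sum_S|\hat\varphi(S)|\le C_1L^{h+2t}\,\nu(\varphi^2)^{1/2},$$

where $C_1$ depends only on $h$ and $t$. For large $L$, the right hand side of (10) is thus nonnegative. □

### 3.2 Proof of Theorem 7

Recall that $d=t+1\ge2$. Take $H$ and $\mu$ from Lemma 8 with $h:=2k+2t$.

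**The polynomial.** Introduce $\pm1$ variables $x_{v,j}$ for $v\in V$ and $j\in[d]$, and abbreviate $\chi_v:=\prod_{j=1}^d x_{v,j}$. For each edge $e=vw$, introduce further $\pm1$ variables with the intended relations

$$a_{e,j}=x_{v,j}x_{w,j}\quad(1\le j\le d),\qquad b_{e,j}=b_{e,j-1}a_{e,j}\quad(2\le j\le d),$$

where $b_{e,1}$ stands for $a_{e,1}$. The intended value of $b_{e,d}$ is $\chi_v\chi_w$.

Each relation has the form $c=ab$. We attach to it a new $\pm1$ variable $u$ and the affine function

$$\ell:=a+b+c-1-2u.$$

If $c=ab$, then $a+b+c\in\{3,-1\}$, so exactly one value of $u$ makes $\ell$ vanish. Set

$$g:=\sum_{e\in E}\Big(\frac25+b_{e,d}\Big),\qquad f:=g+\kappa\sum_\ell\ell^2,$$

where $\kappa$ is a large constant.

**The polynomial $f$ belongs to $\mathcal C(d,0)$.** Let $\widetilde{\mathbb E}$ be a moment functional of level $t$ with $\widetilde{\mathbb E}\ell^2=0$ for all $\ell$. For one relation, put $\sigma:=a+b+c$. On the hypercube we have $\sigma^3=7\sigma+6abc$, and so

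$$6(abc-1)=(\sigma-3)(\sigma+1)(\sigma+2)=\ell\cdot(\sigma-1+2u)(\sigma+2).$$

The Cauchy-Schwarz inequality gives $\widetilde{\mathbb E}\,abc=1$, that is, $\widetilde{\mathbb E}(ab-c)^2=0$.

Any monomial $\psi$ of degree at most $2d-2$ is a product of monomials $\psi_1,\psi_2$ of degrees at most $d-2$ and $d$. Since $\widetilde{\mathbb E}((ab-c)\psi_1)^2=0$, a second use of Cauchy-Schwarz gives $\widetilde{\mathbb E}[ab\,\psi]=\widetilde{\mathbb E}[c\,\psi]$. Substituting one relation at a time, we obtain

$$\widetilde{\mathbb E}\,b_{e,d}=\widetilde{\mathbb E}\prod_{j=1}^da_{e,j}=\widetilde{\mathbb E}\,\chi_v\chi_w .$$

A linear form in $\chi$ has degree at most $d$ in $x$. So Lemma 8 (i) implies that $\widetilde{\mathbb E}g\ge|E|/15>0$.

The moment functionals of level $t$ form a compact set. We have shown that $\widetilde{\mathbb E}\sum\ell^2$ is positive on the closed subset where $\widetilde{\mathbb E}g\le0$. Hence, for large $\kappa$, every such functional satisfies $\widetilde{\mathbb E}f\ge0$. Since $\mathcal C(d,0)$ is closed, duality gives $f\in\mathcal C(d,0)$.

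**The polynomial $f$ does not belong to $\mathcal C(t,k)$.** Suppose that $f=\sum\varphi^2$, with each $\varphi$ as in the definition of $\mathcal C(t,k)$. Substitute for every auxiliary variable its intended value as a function of $x$. Then $f$ becomes

$$g_0(\chi):=\sum_{vw\in E}\Big(\frac25+\chi_v\chi_w\Big).$$

Each variable, including each $u$, becomes a linear combination of monomials of three kinds:

- the constant 1;
- *node factors* $x_{v,j}$;
- *edge factors* $\prod_{j\in Y}x_{v,j}x_{w,j}$, where $vw\in E$ and $Y\subseteq[d]$.

Fix one $\varphi$. Its at most $k$ exceptional variables depend only on the $x_{v,j}$ with $v$ in a set $K_0$ of at most $2k$ nodes. Thus every monomial $\prod_j\prod_{v\in S_j}x_{v,j}$ of $\varphi$ is a monomial supported on $K_0$ times at most $t$ node or edge factors. As there are $t+1$ indices $j$, one of them occurs in none of these node factors. For this index,

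$$S_j\,\Delta\,\partial J\subseteq K_0\quad\text{for some } J\subseteq E \text{ with } |J|\le t. \tag{11}$$

Use $\chi$ and the $x_{v,j}$ with $j\ge2$ as coordinates. The monomial above becomes $\chi^{S_1}\omega$, where

$$\omega=\prod_{j\ge2}\ \prod_{v\in S_j\Delta S_1}x_{v,j}.$$

Collecting terms, write $\varphi=\sum_\omega\varphi_\omega(\chi)\,\omega$. For each $\omega$ that occurs, let $K_\omega$ consist of $K_0$ and the nodes appearing in $\omega$. Then $|K_\omega|\le2k+2t=h$.

By (11) and the inclusion $S_j\Delta S_1\subseteq K_\omega$, every monomial of $\varphi_\omega$ has the form $\chi^{U\Delta\partial J}$ with $U\subseteq K_\omega$ and $|J|\le t$. So $\mu(\varphi_\omega^2)\ge0$ by Lemma 8 (iii).

Averaging over the $x_{v,j}$ with $j\ge2$, for fixed $\chi$, gives $g_0=\sum_\varphi\sum_\omega\varphi_\omega^2$. Hence $\mu(g_0)\ge0$. But $\mu(g_0)=-|E|/10$ by Lemma 8 (ii), a contradiction. □

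## 4 Bounds on the Size of Relaxations for Max-Cut

### 4.1 Proof of Theorem 1

Let $k:=(p-1)d$, and let $f(z_1,\dots,z_m)$ be given by Theorem 7. We first turn $f$ into a max-cut instance with nonnegative weights.

Add a node 0 and substitute $z_j=x_0x_j$. If $\deg\varphi\le d$, then $x_0^d\,\varphi(x_0x_1,\dots,x_0x_m)$ has degree at most $d$ on the hypercube. Since $f\in\mathcal C(d,0)$, the affine function

$$\hat f(\emptyset)+\sum_j\hat f(\{j\})\,y_{0j}+\sum_{j<l}\hat f(\{j,l\})\,y_{jl}$$

is therefore nonnegative on $Q_t(K_{m+1})$.

Next give each node $v$ a partner $v'$. Replace each term $-\alpha y_{uv}$ with $\alpha>0$ by $\alpha(1+y_{uv'}+y_{vv'})$. The triangle inequalities hold at every level $t\ge1$ [13, Lemma 7], so this does not decrease the function on $Q_t(K_{2m+2})$.

We obtain a function $b+w^Ty$ with $w\ge0$ that is nonnegative on $Q_t(K_{2m+2})$. It takes the value $f(z)$ at the cut given by $x_0=1$, $x_j=z_j$ and $x_{v'}=-x_v$. Put $\tau:=b+\sum_ew_e\ge0$. As $\mathcal C(t,k)$ is closed, we can choose $\delta>0$ such that $f+\delta\tau\notin\mathcal C(t,k)$.

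Set $N:=\lfloor(n-2)/(2m)\rfloor$. Label distinct nodes of $K_n$ by 0, by the pairs in $[m]\times[N]$, and by partners of these. For $i\in[N]^m$, let $w^i$ be the copy of $w$ in which node $j$ is placed at $(j,i_j)$, with zero weight on all other edges.

Moment functionals restrict to subsets of the nodes, so $\mathrm{mc}(Q_t(K_n),w^i)\le\tau/2$. By (2), the function

$$a_i(y):=b+\delta\tau+(w^i)^Ty$$

is nonnegative on $R$.

For $x\in\{\pm1\}^{[m]\times[N]}$, let $y_x\in R$ be the cut that extends $x$ by giving sign 1 to node 0 and to the unlabelled nodes, and opposite signs to partners. Then $a_i(y_x)=f(x(i))+\delta\tau$. Lemma 3 and Theorem 4, applied to $f+\delta\tau$, give

$$1+\sum_{\beta=1}^rs_\beta^{\,p}\ \ge\ c\,(N/\log N)^{dp}.$$

Since $N=\Theta(n)$, Theorem 1 follows. □

### 4.2 The cost of a single class of inequalities

Consider an inequality $a^Ty\ge b$ that is valid for $\mathrm{CUT}(K_m)$. Its *Lasserre rank* is the least $t$ for which it is valid for $Q_t(K_m)$. Its *copies* in $K_n$ are obtained from the injections $[m]\to[n]$.

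**Theorem 9.** *Fix a valid inequality of Lasserre rank $t\ge1$. Let $s(n)$ be the least total order $\sum_\beta s_\beta$ of a formulation of a set $R\supseteq\mathrm{CUT}(K_n)$ that satisfies all its copies. Then*

$$\Omega\big((n/\log n)^{t+1}\big)\ \le\ s(n)\ \le\ O(n^{t+1}).$$

**Proof.** The upper bound is (1). For the lower bound, the function $f(z):=\sum a_{uv}z_uz_v-b$ is nonnegative. It does not belong to $\mathcal C(t,0)$, since the inequality fails on $Q_{t-1}(K_m)$. Label $mN$ nodes by $[m]\times[N]$, where $N:=\lfloor n/m\rfloor$. Apply Lemma 3 to the copies on the nodes $(j,i_j)$, and then apply Theorem 4 with $p=1$. □

For example, the inequality $\sum_{uv\in E_{2t+1}}y_{uv}\ge-t$ has Lasserre rank exactly $t$. Its validity at level $t$ is noted in [13, Section 6]. Its failure at level $t-1$ was conjectured there and proved in [14]; see also [10]. Thus the pentagonal inequalities require total order $n^{3-o(1)}$, and the clique inequalities on seven nodes require total order $n^{4-o(1)}$. Both exponents are best possible.

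### 4.3 Comparison with the edge model

Laurent proved that $Q_t(K_n)\subseteq N_+(Q_{t-1}(K_n))$, where $N_+$ is the Lovász-Schrijver operator [13, Theorem 11]. No fixed number of iterations reverses this inclusion. Corollary 2 also limits the Lasserre relaxations $Q_s(\mathrm{MET}(K_n))$ of the metric polytope.

**Corollary 10.** *Fix $t\ge2$, $k\ge1$ and $s\ge0$. For all sufficiently large $n$,*

$$N_+^k(Q_{t-1}(K_n))\not\subseteq Q_t(K_n)\qquad\text{and}\qquad Q_s(\mathrm{MET}(K_n))\not\subseteq Q_{2s+2}(K_n).$$

**Proof.** Both sets on the left contain the cut polytope. One application of $N_+$ uses a block of order $\binom n2+1$ and $2\binom n2$ homogenized copies of the preceding formulation. So the first set has a formulation with $n^{O(k)}$ blocks of order $O(n^t)$. The second is defined by $O(n^3)$ blocks of order $O(n^{2s+2})$. Apply Corollary 2 with $\varepsilon=\frac12$. □

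## 5 Concluding Remarks

**The logarithmic factor.** Theorem 1 and the order (1) differ by a factor of order $(\log n)^{t+1}$. This factor comes from the exponent $q$ in Lemma 6, which must be logarithmic for the trace to detect a single negative eigenvalue. We do not know whether it can be removed.

**The number of blocks.** Some bound on the number of blocks is necessary in Corollary 2. The cut polytope has $2^{n-1}$ vertices [2], so it has a formulation with that many blocks of order 1. Our result shows that blocks of order at most $n^{t+1-\varepsilon}$ must be superpolynomial in number. We leave open whether $\exp(n^{\Omega(1)})$ of them are needed.
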